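# Random Walk on the Cube with Gaussian Constraints: a Sharp Threshold for Polynomial Mixing from Typical Non-Isolated Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the single-flip random walk on $\{-1,+1\}^N$ under $M=O(\sqrt N\log N)$ independent Gaussian linear constraints, that is, on the solutions of the Ising perceptron. We find a sharp threshold, located at $M\approx1.89\sqrt N\log N$ for half-spaces through the origin. Below it, with high probability, the walk started from almost any non-isolated solution approaches the uniform law on non-isolated solutions in polynomial time. Above it, the walk started from almost any such solution visits only two points. The proof rests on a generalized Poincaré inequality, whose constant is $N^{1+o(1)}$ when $M=o(\sqrt N\log N)$.

KEYWORDS: linear constraints, Ising perceptron, mixing time, generalized Poincaré inequalities

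AMS SUBJECT CLASSIFICATION: 60J27, 60K37

## 1. Introduction

Mathieu [16] studied how one linear constraint with positive coefficients affects the random walk on the discrete cube. If the constraint holds whenever at most $\varepsilon N$ items are selected, with $\varepsilon>1/2$, the spectral gap and the log-Sobolev constant keep their order. His proof couples the chain to a free walk in a region where the constraint is inactive, and concludes with a generalized Poincaré inequality. Here we ask how many generic constraints the walk can bear before it stops mixing.

Let $\mathcal S=\{-1,+1\}^N$, fix $\kappa\in\mathbf R$, and let $G$ be an $M\times N$ matrix of independent standard Gaussian variables. Inequalities between vectors are read coordinatewise. Define

$$\Delta=\{x\in\mathcal S:\ Gx\le\kappa\sqrt N\,\mathbf 1\}.$$

Write $T^ix$ and $T^Sx$ for the points obtained by flipping the coordinate $i$, or all the coordinates in $S$. As in [16], the chain has generator

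$$\mathcal Lf(x)=\frac1N\sum_{i=1}^N\mathbf 1\{T^ix\in\Delta\}\big(f(T^ix)-f(x)\big),$$

and $P_t=e^{t\mathcal L}$. The chain never leaves or enters a point with no neighbour in $\Delta$. We therefore consider it on the set $\Delta^\circ$ of non-isolated points. Let $\eta$ and $\eta^\circ$ be the uniform probabilities on $\Delta$ and $\Delta^\circ$.

Morris and Sinclair [17] proved polynomial mixing for any fixed number of knapsack constraints. Monotone sets of positive density are treated in [9], [11] and [8]. In our setting the number of constraints grows, the coefficients have both signs, and $\Delta$ is neither monotone nor dense.

The set $\Delta$ is known as the Ising perceptron, and it has mostly been studied for $M$ proportional to $N$. Typical solutions are then isolated: see [18] and [1] for the symmetric model, and Gong and Li [12] for the present one. Rare connected clusters exist [2], and stable algorithms cannot sample from the symmetric model [10]. These works do not bound the mixing time inside a cluster.

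Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\mu=\varphi(\kappa)/\Phi(\kappa)$. We work under the assumption

(A) $\ M\ge1$, and $\dfrac{2\mu M}{\sqrt N\log N}$ converges to some $\beta\in[0,\infty)$.

Put

$$I(\lambda)=\int_0^\infty\Phi^\lambda\log\frac1\Phi,\qquad\beta_*=\frac1{I(1)}\approx3.01 .$$

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

### Statement of the main results

**Theorem 1.1 (sharp threshold).** *Assume (A).*

(i) *If $\beta<\beta_*$, there are constants $C,c>0$, depending only on $\kappa$ and $\beta$, such that w.h.p.*

$$\operatorname{Var}_{\eta^\circ}(f)\le N^C\,\eta^\circ(-\mathcal Lf\cdot f)+N^{-c}\quad\text{for all }f:\Delta\to[0,1],\tag{1.1}$$

*and*

$$\sum_x\eta^\circ(x)\,\|P_t(x,\cdot)-\eta^\circ\|_{TV}\le N^{-c}\quad\text{for all }t\ge N^C.\tag{1.2}$$

(ii) *If $\beta>\beta_*$, the $\eta^\circ$-measure of the points whose connected component has exactly two elements tends to $1$ in probability.*

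**Theorem 1.2 (almost optimal constant).** *For every $\varepsilon>0$ there is $\beta_0=\beta_0(\kappa,\varepsilon)>0$ such that, under (A) with $\beta\le\beta_0$, inequality (1.1) holds w.h.p. with $C=1+\varepsilon$.*

Functions of one coordinate show that $C<1$ is impossible. So for $M=o(\sqrt N\log N)$ the constant in (1.1) is that of the free walk, up to a factor $N^{o(1)}$.

The walk keeps mixing well after most solutions have become isolated. Indeed, for $\beta\ne\beta_*$ the proof gives, in probability,

$$\eta(\Delta^\circ)=N^{-\sigma+o(1)},\qquad\sigma=\max_{0\le\lambda\le1}\Big\{\beta\int_0^\infty(1-\Phi^\lambda)-\lambda\Big\},\tag{1.3}$$

and $\sigma>0$ as soon as $\beta>1/I(0)\approx2.09$. The value $\beta_*$ has a simple meaning: an endpoint of a typical edge of $\Delta$ has about $N^{1-\beta I(1)}$ other neighbours. Theorem 1.1 says that this local quantity decides global mixing.

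The results concern typical starting points, not the worst one. We do not determine the best exponent $C$ for $\beta>0$, and we do not treat $\beta=\beta_*$.

Sections 3 and 4 prove a generalized Poincaré inequality, for every $\beta$, on the solutions that satisfy all constraints with a large constant slack. These form a polynomially small part of $\Delta$. In Section 5 we couple a typical non-isolated point to one of them in a bounded number of steps, and this is where $\beta_*$ appears. Section 6 concludes.

## 2. Planted measures

We write $\gamma$ for the standard Gaussian measure in any dimension, and $\mathsf P_0$ for the Gaussian law of $G$. Constants $C,c$ may change from line to line. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. Statements are meant for $N$ large.

Let $U,V$ be jointly Gaussian standard vectors with cross-covariance $r\,\mathrm{Id}$. We use the following classical facts, see [4], [6].

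- Gebelein's inequality: $|\operatorname{Cov}(f(U),f(V))|\le|r|\operatorname{Var}f(U)$.
- Hypercontractivity and its reverse form: let $w\ge0$ and $p=1+(q-1)r^2>0$. Then $\|\mathsf E[w(U)\mid V]\|_q\le\|w\|_p$ if $q>1$, and the opposite inequality holds if $q<1$.
- The measure $\gamma$ conditioned on a convex set satisfies the Poincaré and concentration inequalities of $\gamma$.

Until the last step of the paper we take $\Delta=\{x:Gx\le b\mathbf 1\}$, where $b=\kappa\sqrt N+O(\log N)$ is deterministic, and we plant a solution in $G$, as in [1], [18].

Let $g_i$ be the columns of $G$. The *slack* of $x$ is $s=s(x)=(b\mathbf 1-Gx)/2$. With $\xi_i=x_ig_i$,

$$s(T^Sx)=s(x)+\sum_{i\in S}\xi_i .$$

A *profile* is a bounded measurable function $\psi\ge0$, independent of $N$, which vanishes on $(-\infty,0)$ and satisfies $|\psi(s)-1|\le Ce^{-cs^2}$ for $s\ge0$. An example is $\chi_a=\mathbf 1_{[a,\infty)}$, $a\ge0$. Integrals of profiles are taken over $[0,\infty)$.

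Start from $G\sim\mathsf P_0$, an independent uniform point $x\in\mathcal S$, and a uniform neighbour $x'$ of $x$. For profiles $\psi,h,k$ we define three laws.

- $\mathsf P_\psi$ is the law of $(G,x)$ reweighted by $\prod_j\psi(s_j(x))$. We put $\mathsf P=\mathsf P_{\chi_0}$.
- $\mathsf P^R$ is $\mathsf P_{\chi_R}$ conditioned on $x$ being even, i.e. on $\prod_ix_i=1$.
- $\mathsf Q_{h,k}$ is the law of $(G,x,x')$ reweighted by $\prod_jh(s_j(x))k(s_j(x'))$.

Given the planted points, the rows of $G$ are independent, with bounded densities with respect to $\gamma$. Under $\mathsf P_\psi$, given $x$ and $s$, the $\xi_i$ are standard Gaussian vectors conditioned to have sum $b\mathbf 1-2s$.

Under $\mathsf P_\psi$, the density of $s_j$ multiplied by $\sqrt N$ is bounded and converges to $2\mu\psi$. Hence, for a fixed integrable $F\ge-1$,

$$\mathsf E_\psi\prod_j\big(1+F(s_j)\big)=N^{\beta\int\psi F+o(1)}.\tag{2.1}$$

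Given $s$, the entry $\xi_{j1}$ has mean $(b-2s_j)/N$ and variance $1-1/N$. So for $s_j\ge0$,

$$\mathsf E[k(s_j+\xi_{j1})\mid s]=(k*\varphi)(s_j)\big(1+O(\epsilon_j)\big),\qquad\epsilon_j=N^{-1/2}\mathbf 1\{s_j\le\log N\}+N^{-2}.\tag{2.2}$$

The product over $j$ of the factors $1+O(\epsilon_j)$ is $1+O(N^{-1/3})$, both in $L_1$ and outside a negligible event.

Let $\varrho=\mu^2M/N$ and $1+\varrho'=(1-\varrho)^{-1/2}$. Let $\mathsf P'$ be the law of

$$G'=G+\frac{\varrho'}M\mathbf 1\mathbf 1^{T}G,\qquad G\sim\mathsf P_0.\tag{2.3}$$

**Lemma 2.1.** *Under each of $\mathsf P_\psi$, $\mathsf P^R$ and $\mathsf Q_{h,k}$, the density of $G$ with respect to $\mathsf P'$ tends to $1$ in $L_2(\mathsf P')$.*

*Proof.* By convexity we may fix the parity of $x$ and take $x'=T^1x$. With $\bar g=M^{-1/2}G^T\mathbf 1$ we have $d\mathsf P'/d\mathsf P_0=(1-\varrho)^{N/2}e^{\varrho|\bar g|^2/2}$. Let $w_x$ be the weight of one row. The second moment of the density is

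$$(1-\varrho)^{-N/2}\,\mathsf E_{x,y}\Big[\Big(\frac{\mathsf E_0w_xw_y}{(\mathsf E_0w_x)^2}\Big)^M\ \widetilde{\mathsf E}\,e^{-\varrho|\bar g|^2/2}\Big].\tag{2.4}$$

Here $x,y$ are independent and uniform in the parity class, and under $\widetilde{\mathsf E}$ each row is reweighted by $w_xw_y$. It suffices to bound (2.4) by $1+o(1)$. Note that $N\varrho^2=O(\log^2N)$.

Given the first entry $g$ of the row, $w_x$ is a bounded function of one standard Gaussian variable. Its first two Hermite coefficients are $\Phi(b/\sqrt N)$ and $-\varphi(b/\sqrt N)$, up to $O((1+|g|)/\sqrt N)$. With $q=x\cdot y/N$, the Hermite expansion therefore gives

$$\frac{\mathsf E_0w_xw_y}{(\mathsf E_0w_x)^2}=1+\mu^2q+O\Big(q^2+\frac{\log^2N}N\Big).$$

The event $|q|>t$ has probability at most $4e^{-Nt^2/2}$, so the pairs with $|q|>N^{-0.49}$ contribute $o(1)$.

Consider the other pairs. The component of $\bar g$ orthogonal to $x,y,e_1$ remains standard Gaussian, and contributes a factor at most $(1+\varrho)^{-(N-3)/2}$. The remaining component has squared norm at least $(1-|q|)M(m_x^2+m_y^2)$, where $m_x$ is the average of the entries of $Gx/\sqrt N$. These entries are independent and sub-Gaussian, with mean $-\mu+O(N^{-0.49})$. Thus $m_x$ and $m_y$ are within $\log^2N/\sqrt M$ of their means, except with probability $e^{-c\log^4N}$. This component then contributes a factor at most $e^{-\varrho M\mu^2+o(1)}=e^{-N\varrho^2+o(1)}$.

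Finally, $\mathsf E_{x,y}e^{M\mu^2q}\le\cosh^N\varrho+\sinh^N\varrho=e^{N\varrho^2/2+o(1)}$, and $(1-\varrho^2)^{-N/2}=e^{N\varrho^2/2+o(1)}$. The three exponentials cancel. □

From now on "w.h.p." refers to $\mathsf P'$, or equivalently to any of the planted laws. Taking ratios of densities in Lemma 2.1 and using (2.1), we get w.h.p.

$$\sum_x\prod_j\psi(s_j(x))=N^{\beta\int(\psi-1)+o(1)}\,\sharp\Delta,\tag{2.5}$$

and the even points carry a fraction $1/2+o(1)$ of this sum.

## 3. Conditioning and variance estimates

Let $\eta_R$ be the uniform probability on the even points with $s(x)\ge R\mathbf 1$. Fix $G$ and draw $x\sim\eta_R$. Independently, draw a uniform set $B\subset\{1,\dots,N\}$ of size $\lceil N^{2/5}\rceil+\ell$ and a uniform set $S\subset B$ of size $\ell$. Put $z=T^Sx$ and

$$V_\ell(f)=\mathsf E\operatorname{Var}\big(f(x)\mid B,z\big).$$

**Proposition 3.1.** *For every $A>0$ there is an integer $\ell$, depending only on $A$, $\kappa$ and an upper bound for $\beta$, such that for every fixed $R\ge0$, w.h.p.*

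$$\operatorname{Var}_{\eta_R}(f)\le N^{1+o(1)}V_\ell(f)+N^{-A}\quad\text{for all }f:\Delta\to[0,1].$$

We reveal $x$ gradually and bound the loss of variance at each step. This is the scheme of [3] and [7]. Its use with estimates that hold only with high probability comes from [14].

We first reveal coordinates, until only $2\ell_0$ are left, where $\ell_0=\lceil e^{\sqrt{\log N}}\rceil$. We then reveal the elements of $S$. Changing $b$, we may assume $R=0$.

**Lemma 3.2.** *Let $\alpha=1/1000$, let $n$ be large, and let $1\le m\le n^{1/2+\alpha}$. Let $\Gamma$ be an $m\times n$ matrix with orthonormal rows, whose columns $\Gamma_i$ satisfy:*

(a) *$|\Gamma_i|^2\le n^{-1/2+2\alpha}$ for all $i$;*

(b) *$\|\Gamma^Tt\|_4^4\le n^{-1+3\alpha}|t|^4$ for all $t$;*

(c) *for $|t|\le e^{n^{0.1}}$ we have $\sum_i\cos^2(\Gamma_i\cdot t)\ge n^{0.8}$, and also $\sum_i\sin^2(\Gamma_i\cdot t)\ge n^{0.8}$ if $|t|^2\ge n^{0.9}$.*

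*Let $K$ be a convex subset of $\mathcal U=\{u:\|\Gamma^Tu\|_\infty\le n^{-1/4+\alpha}\}$ with nonempty interior. Let $\vartheta=e^{-n^{0.05}}$. Let $\tilde\nu$ be the probability on a parity class of $\{-1,+1\}^n$ with weights $\gamma\{t:\Gamma y+\vartheta t\in K\}$. Then*

$$\|\operatorname{Cov}_{\tilde\nu}(y)\|\le1+Cn^{-1/20},\qquad\max_i|\tilde\nu(y_i)|\le Cn^{-1/20}.\tag{3.1}$$

*Proof.* Let $\delta=n^{-1/20}$, $|v|\le\delta$ and $v^\perp=v-\Gamma^T\Gamma v$. Let $\varphi_\vartheta$ be the density of $\vartheta t$ for $t\sim\gamma$. Let $p_v(u)$ be the average of $e^{v\cdot y}\varphi_\vartheta(u-\Gamma y)$ over the parity class. We claim that, on $\mathcal U$,

$$p_v(u)=\varphi_1(u)\exp\Big(u\cdot\Gamma v+\frac{|v^\perp|^2}2+F(u)+O(\delta^3)\Big),\tag{3.2}$$

where $F$ is $C\delta^3$-Lipschitz and does not depend on $v$.

For $t\in\mathbf R^m$ put $\zeta=u-\Gamma v+\mathrm it$, $\theta=v^\perp+\Gamma^Tu$ and $\omega=\Gamma^Tt$. Fourier inversion gives

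$$p_v(u)=(2\pi)^{-m}\int e^{-\zeta\cdot u+\vartheta^2\zeta\cdot\zeta/2}\Big[\prod_i\cosh(\theta_i+\mathrm i\omega_i)\pm\prod_i\sinh(\theta_i+\mathrm i\omega_i)\Big]dt .$$

We divide throughout by $\varphi_1(u)e^{u\cdot\Gamma v+|v^\perp|^2/2}$.

Let $\Omega=\{t:\|\omega\|_\infty\le n^{-1/4+10\alpha}\}$. This set is convex and symmetric, and (a) gives $\gamma(\Omega^c)\le e^{-n^{17\alpha}}$. On $\Omega$ the cosh term contributes

$$\int_\Omega\big(1+O(n\vartheta^2)\big)e^{\mathcal R(\theta+\mathrm i\omega)}\,d\gamma(t),\qquad\mathcal R(z)=\sum_i\Big(\log\cosh z_i-\frac{z_i^2}2\Big).$$

As $v,u,t$ vary, $z=\theta+\mathrm i\omega$ ranges over a convex set on which $|\nabla\mathcal R|\le C\|z\|_6^3\le C\delta^3$. Let $\bar{\mathcal R}(\theta)$ be the mean of $\mathcal R$ under $\gamma(\cdot\mid\Omega)$. It is real by symmetry, and $C\delta^3$-Lipschitz. By concentration, the integral equals $\exp(\bar{\mathcal R}(\theta)+O(\delta^3))$.

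We set $F(u)=\bar{\mathcal R}(\Gamma^Tu)$. Since $|\mathcal R(z)|\le C\|z\|_4^4$, condition (a) gives $|\bar{\mathcal R}|\le Cn^{4\alpha}$. To get (3.2) it is therefore enough to bound the rest of the integral by $e^{-n^{16\alpha}}$.

We use

$$|\cosh(\theta_i+\mathrm i\omega_i)|\le\exp\Big(\frac{\theta_i^2}2-\frac{\sin^2\omega_i}{2\cosh^2\theta_i}\Big),$$

and the same bound for $\sinh$ with $\cos$ in place of $\sin$. By (b),

$$\sum_i\frac{\sin^2\omega_i}{\cosh^2\theta_i}\ge\sum_i(\omega_i^2-\omega_i^4-\theta_i^4)\ge|t|^2-n^{-1+3\alpha}|t|^4-Cn^{4\alpha}.$$

Up to constant factors, the remaining contributions are bounded as follows.

- The cosh term on $\Omega^c\cap\{|t|^2\le n^{1/2+2\alpha}\}$ gives $\exp(Cn^{7\alpha}-n^{17\alpha})$.
- The cosh term on $n^{1/2+2\alpha}\le|t|^2\le n^{0.9}$ gives $2^m\exp(-n^{1/2+2\alpha}/8)$.
- On $|t|\le e^{n^{0.1}}$, the rest of the cosh term and the whole sinh term give $\vartheta^{-m}\exp(-n^{0.8}/5)$, by (c).
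- The region $|t|>e^{n^{0.1}}$ gives $\vartheta^{-m}\gamma\{|t|>\vartheta e^{n^{0.1}}\}$.

Since $\vartheta^{-m}\le e^{n^{0.6}}$, this proves (3.2).

Now take $|v|=\delta$ and $u\pm d\in K$. By (3.2),

$$\log\frac{p_v(u+d)\,p_{-v}(u-d)}{p_0(u)^2}\le|v^\perp|^2-|d|^2+2|d|\big(|\Gamma v|+C\delta^3\big)+C\delta^3\le\delta^2+C\delta^3 .$$

The Prékopa–Leindler inequality yields $\tilde\nu(e^{v\cdot y})\tilde\nu(e^{-v\cdot y})\le e^{\delta^2+C\delta^3}$. The left side is at least $1+\operatorname{Var}_{\tilde\nu}(v\cdot y)$, which gives the first bound. For $v=\pm\delta e_i$ we have $|u\cdot\Gamma v|\le\delta^2$ on $\mathcal U$, so $\tilde\nu(e^{\pm\delta y_i})\le e^{C\delta^2}$. Jensen's inequality gives the second bound. □

**Lemma 3.3.** *Let $(G,x)\sim\mathsf P^0$ and let $B$ be a fixed set of $n\ge2\ell_0$ coordinates. Outside an event which is negligible uniformly in $B$, the law $\nu$ of $x_B$ given $G$ and $x_{B^c}$ satisfies (3.1).*

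*Proof.* Put $c_j=b-\sum_{i\notin B}G_{ji}x_i$. Call the row $j$ *near* if $c_j\le\sqrt n\log N$ or $j=1$. Let $H$ be the $m\times n$ matrix of near rows restricted to $B$, and let $\mathbf c$ be the vector of the corresponding $c_j$.

Outside a negligible event, $|2s_j-c_j|\le\sqrt n\log N$ for all $j$, and at most $\sqrt n\log^3N$ slacks are below $\sqrt n\log N$. We may thus assume that $m\le1+\sqrt n\log^3N$ and that all $c_j\ge-\sqrt n\log N$.

Condition on $x_{B^c}$ and on the columns outside $B$. Then $x_B$ is uniform in a parity class, and $H$ is Gaussian conditioned on $Hx_B\le\mathbf c$. Its density with respect to $\gamma$ is at most $\exp(\sqrt n\log^6N)$.

We check (a)–(c) for $\Gamma=(HH^T)^{-1/2}H$. For a Gaussian matrix, the following standard bounds [19] hold with probability $1-\exp(-cn^{1/2+\alpha})$: the singular values lie in $[\sqrt n/2,2\sqrt n]$, the columns have squared norm at most $Cn^{1/2+\alpha}$, and $\|H^T\|_{2\to4}\le Cn^{1/4+\alpha/2}$. They imply (a) and (b).

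For (c), fix $t'$. With probability $1-e^{-cn}$, the squared cosines of the entries of $H^Tt'$ sum to at least $cn$, and their squared sines sum to at least $cn\min(1,|t'|^2)$. An $n^{-2}$-net of the ball of radius $e^{n^{0.1}}$ has at most $e^{n^{0.7}}$ points, so a union bound gives (c). These failure probabilities remain negligible after multiplication by the density of $H$.

Call $y$ *interior* if $Hy\le\mathbf c-2\sqrt\vartheta\,\mathbf 1$ and $2\Gamma y\in\mathcal U$. We claim that $x_B$ is interior outside a negligible event. The first condition is clear, as the slacks have bounded densities. For the second, note that $|\Gamma x_B|\le2\sqrt m\log N$, and write

$$\Gamma^T\Gamma x_B=n^{-1}|\Gamma x_B|^2x_B+w,\qquad w\perp x_B,\quad|w|\le|\Gamma x_B| .$$

The law of $H$ is invariant under the rotations that fix $x_B$, so the direction of $w$ is uniform in $x_B^\perp$. Hence $\|\Gamma^T\Gamma x_B\|_\infty\le n^{-1/4}\log^5N$ outside a negligible event, which proves the claim.

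Let $\nu'$ be uniform on the points of the parity class with $Hy\le\mathbf c$. It is the law of $x_B$ given $H$, so its expected mass on non-interior points is negligible. A given $y$ violates a given row that is not near with probability at most $2\Phi(-\log N)$. Therefore $\|\nu-\nu'\|_{TV}$ has negligible expectation.

Apply Lemma 3.2 to $K=\{u\in\mathcal U:(HH^T)^{1/2}u\le\mathbf c-\sqrt\vartheta\,\mathbf 1\}$. Interior points have weight at least $1-4^{-n}$, and points outside the support of $\nu'$ have weight at most $4^{-n}$. So $\|\tilde\nu-\nu\|_{TV}$ is negligible outside a negligible event, and (3.1) passes to $\nu$. □

**Lemma 3.4.** *For every $A>0$ there is $\delta>0$ with the following property. Let $1/\delta\le\ell\le\ell_0$ and $N^{2/5}\le n\le N$. Let $K\subset\mathbf R^M$ be convex, with $\gamma(K)\ge N^{-\delta\ell}$, and let $\xi_1,\dots,\xi_n$ be independent with law $\gamma$. For sets $S$ of size $\ell$ put*

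$$w(S)=\gamma(K)^{-1}\,\mathbf 1\Big\{\ell^{-1/2}\sum_{i\in S}\xi_i\in K\Big\},$$

*and let $Z$ be the average of the $w(S)$. Then $\mathsf EZ^2\le2$. Moreover, with probability at least $1-N^{-A}$, if $S$ has law proportional to $w$ and $i$ is uniform in $S$, then for all $f$,*

$$\operatorname{Var}\big(\mathsf E[f(S)\mid i]\big)\le\frac4\ell\operatorname{Var}f(S).\tag{3.3}$$

*Proof.* We choose an even integer $q$ large in terms of $A$, and then $\delta$ small in terms of $q$. Let $w_j$ be the conditional expectation of $w$ given $j$ of its $\ell$ vectors. Since $\|w\|_p=\gamma(K)^{1/p-1}$, hypercontractivity and its reverse form give

$$\|w_j\|_{4q}\le N^{4\delta qj},\qquad\|1/w_1\|_{4q}+\|1/w_2\|_{4q}\le N^{C\delta q}.\tag{3.4}$$

*Step 1: concentration.* Expand $\mathsf E(Z-1)^q$ using independent uniform sets $S_1,\dots,S_q$. Let $j_a$ count the elements of $S_a$ that belong to another of these sets, and let $J=\sum_aj_a$. Integrate out the vectors that occur only once. The term vanishes unless every $j_a\ge1$, and otherwise Hölder's inequality bounds it by $2^qN^{4\delta qJ}$.

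When the $q\ell$ elements are drawn one by one, at least $J/2$ draws repeat an earlier element. A given value of $J$ thus has probability at most $(2q^2\ell^2/n)^{J/2}\le N^{-0.19J}$. Hence $\mathsf E(Z-1)^q\le CN^{-0.18q}$, and in particular $\mathsf EZ^2\le2$.

Given $\xi_i$ and $\xi_{i'}$, the same argument applies to the sets containing $i$ and $i'$. The new convex set has measure $\gamma(K)w_2(\xi_i,\xi_{i'})$, which is at least $N^{-2\delta\ell}$ when $w_2\ge1/N$. Let $\nu_1$ and $\nu_2$ be the laws of one element, and of two distinct elements, drawn from $S$. By (3.4) and a union bound, with probability at least $1-N^{-A}/2$, for all $i\ne i'$,

$$\nu_2(i,i')=\big(1+O(N^{-0.1})\big)\frac{w_2(\xi_i,\xi_{i'})}{n^2},\qquad\nu_1(i)=\big(1+O(N^{-0.1})\big)\frac{w_1(\xi_i)}n.\tag{3.5}$$

*Step 2: the Gaussian kernel.* Let $(X_1,\dots,X_\ell)$ have density $w$ with respect to $\gamma^{\otimes\ell}$. Then $u=\ell^{-1/2}\sum X_i$ has law $\gamma(\cdot\mid K)$. Given $u$, the $X_i$ are Gaussian with mean $u/\sqrt\ell$, variance $1-1/\ell$ and correlation $-1/(\ell-1)$.

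For a function $v$, Gebelein's inequality bounds $|\operatorname{Cov}(v(X_1),v(X_2)\mid u)|$ by $\operatorname{Var}(v(X_1)\mid u)/(\ell-1)$. Differentiating the Gaussian density gives the same bound for $|\nabla_u\mathsf E[v(X_1)\mid u]|^2$. By the Poincaré inequality on $K$,

$$|\operatorname{Cov}(v(X_1),v(X_2))|\le\frac2{\ell-1}\operatorname{Var}v(X_1).$$

Equivalently, the kernel $\mathcal T=(w_2-w_1\otimes w_1)/\sqrt{w_1\otimes w_1}$ has operator norm at most $2/(\ell-1)$ on $L_2(\gamma)$.

*Step 3: sampling the kernel* (compare [15]). Let $\widehat{\mathcal T}$ be the matrix with entries $\mathcal T(\xi_i,\xi_{i'})/n$ off the diagonal and $0$ on it. Let $\phi_i=\mathcal T(\xi_i,\cdot)\in L_2(\gamma)$.

By the Marcinkiewicz–Zygmund inequality, the average of $n$ independent copies of a centred Hilbert-valued variable $X$ has $L_q$ norm at most $C_q\|X\|_q/\sqrt n$. We use this twice. Applied to each entry, given $\xi_i$ and $\xi_{i'}$, it compares $\widehat{\mathcal T}^2$ with the Gram matrix $(\langle\phi_i,\phi_{i'}\rangle/n)$. That matrix has the same norm as $n^{-1}\sum\phi_i\otimes\phi_i$, which the inequality compares with $\mathcal T^2$.

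By (3.4), both Hilbert–Schmidt errors have $L_q$ norm at most $C_q\|\mathcal T\|_{2q}^2/\sqrt n\le N^{-0.19}$. Thus $\|\widehat{\mathcal T}\|\le2/(\ell-1)+N^{-0.05}$ with probability at least $1-N^{-A}/2$.

If $\nu_1(v)=0$, then (3.5) gives

$$\nu_2(v\otimes v)\le\big(\|\widehat{\mathcal T}\|+O(N^{-0.1})\big)\nu_1(v^2)\le\frac3{\ell-1}\nu_1(v^2).$$

Hence $\operatorname{Var}(\ell^{-1}\sum_{i\in S}v_i)\le4\nu_1(v^2)/\ell$, and (3.3) is the dual inequality. □

*Proof of Proposition 3.1.* Let $W_n=\mathsf E\operatorname{Var}(f(x)\mid B',x_{B'^c})$, where $B'$ is a uniform set of size $n$. Then $W_N=\operatorname{Var}_{\eta_0}(f)$. When (3.1) holds, revealing a uniform coordinate of $B'$ lowers the conditional variance on average by

$$\frac1n\sum_{i\in B'}\frac{\operatorname{Cov}_\nu(f,x_i)^2}{\operatorname{Var}_\nu(x_i)}\le\frac{1+Cn^{-1/20}}n\operatorname{Var}_\nu(f).$$

Otherwise the loss is at most $1$. By Lemma 3.3 and Markov's inequality, w.h.p., for all $f$,

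$$\operatorname{Var}_{\eta_0}(f)\le N\,W_{2\ell_0}+N^{-A-1}.\tag{3.6}$$

Next let $\sharp B'=2\ell_0$, and obtain $z$ by flipping a uniform half of $B'$. Call this kernel $k$. Given $B'$ and $x_{B'^c}$,

$$\mathsf E\operatorname{Var}(f\mid z)=\frac12\sum_{y,y'}\nu(y)\nu(y')\big(f(y)-f(y')\big)^2\sum_z\frac{k(y,z)k(y',z)}{\nu k(z)}.$$

Since $\nu k\le\max k$, the last sum is at least the probability that a uniform half of $B'$ bisects the set where $y$ and $y'$ differ. That set has even size, so this is the modal probability of a hypergeometric law, and it is at least $1/(2\ell_0+1)$. Replacing $B'$ by a uniform superset $B$ only removes information. Hence

$$W_{2\ell_0}\le(2\ell_0+1)V_{\ell_0}(f).\tag{3.7}$$

Now consider a level $\ell\le\ell_0$, and put $n=\sharp B$. Given $G,B,z$, the set $S$ has law proportional to the weight $w$ of Lemma 3.4, with vectors $(z_ig_i)_{i\in B}$ and $K=\{u:s(z)+\sqrt\ell\,u\ge0\}$. Revealing a uniform $i\in S$ amounts to observing $(B\setminus\{i\},T^iz)$, so it turns $V_\ell$ into $V_{\ell-1}$. It remains to bound the probability that (3.3) fails.

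Let $\widehat{\mathsf P}$ be the law obtained by making $s(z)$ and $(z_ig_i)_{i\in B}$ independent under $\mathsf P_0$, and then conditioning on $s(z)+\sum_{i\in S}z_ig_i\ge0$. Before conditioning, the true law of one row has density $\Lambda$ with respect to the independent one, with $\mathsf E(\Lambda-1)^2=n/(N-n)$. The probabilities of the condition under the two laws differ by $O(\ell/N)$ per row. After conditioning, the full density therefore has second moment at most $(1+Cn/N)^M\le2$. So an event of $\widehat{\mathsf P}$-probability $p$ has true probability at most $\sqrt{2p}$.

We have $\gamma(K)=\prod_j\Phi(s_j(z)/\sqrt\ell)$, and $\Phi^{1/2}-\Phi$ is integrable on $\mathbf R$. Hence

$$\widehat{\mathsf E}\,\gamma(K)^{-1/2}\le\big(1+C\sqrt{\ell/N}\big)^M\le N^{C\sqrt\ell},\qquad\widehat{\mathsf P}\big[\gamma(K)<N^{-\delta\ell}\big]\le N^{C\sqrt\ell-\delta\ell/2}.$$

Under $\widehat{\mathsf P}$, given $s(z)$, the vectors have density $Z$ with respect to independent Gaussian ones. Apply Lemma 3.4 with $4A+16$ in place of $A$, and the Cauchy–Schwarz inequality. For all levels above a suitable constant $\ell$, (3.3) fails with probability at most $N^{-A-3}$.

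Iterating, w.h.p. $V_{\ell_0}(f)\le C\ell_0^4\,(V_\ell(f)+N^{-A-2})$ for all $f$. We combine this with (3.6), (3.7) and $\ell_0=N^{o(1)}$. □

## 4. Paths and Poincaré inequality

We now bound $V_\ell(f)$ by the Dirichlet form $\mathcal E(f)=\eta(-\mathcal Lf\cdot f)$. A direct path between nearby solutions may leave $\Delta$, so we translate it by a few extra flips.

Fix $x$, a set $S$ and an integer $r$. Call $i\notin S$ *helpful* for $S$ if

$$s(T^{S'}x)+r\xi_i\ge0\quad\text{for all }S'\subset S .$$

Let $J$ consist of $r$ helpful indices. Averaging these inequalities shows that $T^JT^{S'}x\in\Delta$ for all $S'\subset S$. By convexity, if $T^{S'}x\in\Delta$, then also $T^{J'}T^{S'}x\in\Delta$ for all $J'\subset J$.

**Lemma 4.1.** *Given $A,d,\varepsilon>0$, there is an integer $r$ such that the following holds when $R$ is large enough, and also when $R=0$ and $\beta$ is small enough. With $\mathsf P^R$-probability at least $1-N^{-A}$, every set of size at most $d$ has at least $N^{1-\varepsilon/r}$ helpful indices.*

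*Proof.* We can write $\xi_i=\tilde\xi_i+e$, where the $\tilde\xi_i$ are independent standard Gaussian vectors, independent of $s$, and $e=(b\mathbf 1-2s-\sum_i\tilde\xi_i)/N$. Outside a negligible event, $\|e\|_\infty\le N^{-0.4}$.

Fix $S$ and put $m_j=s_j-1-\sum_{i\in S}|\tilde\xi_{ji}|$. An index $i\notin S$ is then helpful as soon as $\tilde\xi_{ji}\ge-m_j/r$ for all $j$. Given the $m_j$, these events are independent and have probability $\pi=\prod_j\Phi(m_j/r)$.

Let $q=2r(A+d+2)/\varepsilon$, with $r$ so large that $r^2\ge2qd$. Let $X$ be the sum of the absolute values of $d$ independent standard Gaussian variables. By (2.1),

$$\mathsf E\,\pi^{-q}\le N^{\beta\Theta(R)+o(1)},\qquad\Theta(R)=\int_R^\infty\mathsf E\Big[\Phi\Big(\frac{s-1-X}r\Big)^{-q}-1\Big]ds .$$

Here $\Theta(0)\le C\,\mathsf E[(1+X)e^{X^2/(3d)}]<\infty$. So $\beta\Theta(R)<1$ in both cases of the statement, and $\pi\ge N^{-\varepsilon/(2r)}$ except with probability $N^{-A-d-1}$. A binomial tail bound and a union bound over $S$ finish the proof. □

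**Proposition 4.2.** *Let $A,\varepsilon>0$. If $R$ is large enough, or if $R=0$ and $\beta$ is small enough, then w.h.p.*

$$\operatorname{Var}_{\eta_R}(f)\le N^{1+\beta R+3\varepsilon}\,\mathcal E(f)+N^{-A}\quad\text{for all }f:\Delta\to[0,1].$$

*Proof.* Take $\ell$ from Proposition 3.1, applied with $A+1$. Apply Lemma 4.1 with $A+3$, first with $d=\ell$ to get $r$, and then with $d=\ell+r$ to get $r'$. Call $x$ *good* if both conclusions hold. W.h.p. the other points have $\eta_R$-measure at most $N^{-A-2}$.

Given $z=T^Sx$, choose $J$ uniformly among the sets of size $r$ with $T^Jz\in\Delta$, and put $y=T^Jz$. If there is no such set, let $y$ be a fixed point of $\Delta$. The points $x$ and $y$ are independent given $(B,z)$, so $V_\ell(f)\le\mathsf E(f(x)-f(y))^2$.

If $x$ is good, choose also a uniform set $J'$ of $r'$ indices that are helpful for $S\cup J$. Order each of $S,J,J'$ at random. Flipping $J'$, $S$, $J$ and $J'$ again, in this order, gives a path of bounded length from $x$ to $y$ inside $\Delta$.

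Given a good $x$, each of $J$ and $J'$ is drawn from a fraction at least $N^{-\varepsilon}/2$ of all sets of its size. So the sequence of $\ell+r+r'$ indices has density at most $CN^{2\varepsilon}$ with respect to the uniform law. The edge used at a given step, together with the other indices, determines $x$. Each edge is therefore used with probability at most $CN^{2\varepsilon-1}\max\eta_R$.

By (2.5), $\max\eta_R=N^{\beta R+o(1)}/\sharp\Delta$. The Cauchy–Schwarz inequality along the path gives

$$V_\ell(f)\le N^{\beta R+2\varepsilon+o(1)}\mathcal E(f)+N^{-A-2},$$

and Proposition 3.1 concludes. □

## 5. Coupling estimates

In this section we move the planted point one flip at a time and follow the profile of its slacks. Chains of solutions described by their margin distributions were studied heuristically by Barbier [5].

For profiles $h,k$, define the *cost*

$$c(h,k)=\iint h(s)k(s')\varphi(s-s')\log\frac{k(s')}{(k*\varphi)(s)}\,ds\,ds'.$$

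The next lemma is a version of the soft covering argument of information theory [13].

**Lemma 5.1.** *Let $\psi=h\cdot(k*\varphi)$. If $\beta c(h,k)<1$, then the law of $(G,x)$ under $\mathsf Q_{h,k}$ is within $N^{-c}$ of $\mathsf P_\psi$ in total variation, for some $c>0$.*

*Proof.* The density of this law with respect to $\mathsf P_\psi$ is proportional to

$$Z=\frac1N\sum_iq_i,\qquad q_i=\prod_j\frac{k(s_j+\xi_{ji})}{(k*\varphi)(s_j)}.$$

By (2.2), $\mathsf E[q_1\mid s]$ is within $O(N^{-1/3})$ of $1$ in $L_1$. Given $s$, two columns have correlation $-1/(N-1)$. Truncating the $q_i$ at a level $\tau$ and using Gebelein's inequality, we get for $t>0$

$$\mathsf E_\psi|Z-1|\le CN^{-1/3}+C\sqrt{\tau/N}+2\tau^{-t}\,\mathsf E_\psi q_1^{1+t}.$$

By (2.1) and (2.2), $\mathsf E_\psi q_1^{1+t}=N^{\beta u(t)+o(1)}$, where

$$u(t)=\int\psi\Big(\frac{k^{1+t}*\varphi}{(k*\varphi)^{1+t}}-1\Big).$$

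By dominated convergence, $u(t)/t\to c(h,k)$ as $t\downarrow0$. Take $\tau=N^a$ with $\beta c(h,k)<a<1$, and then $t$ small. □

For $a\ge0$ let $\Phi_a=\Phi(\cdot-a)$ and

$$\mathcal K_a\psi=\chi_a\cdot\big((\psi/\Phi_a)*\varphi\big),\qquad\mathcal H(\psi)=\int_0^\infty(\psi\log\psi-\psi+1).$$

The pair $(h,k)=(\psi/\Phi_a,\chi_a)$ satisfies $h\cdot(k*\varphi)=\psi$ and $k\cdot(h*\varphi)=\mathcal K_a\psi$. We call it the *step* from $\psi$ with wall $a$. By the symmetry of $\varphi$, $\int(\psi-\mathcal K_a\psi)=0$. The forward and backward costs of the step are therefore

$$c^+=c(h,k)=\int\psi\log\frac1{\Phi_a},\qquad c^-=c(k,h)=c^++\mathcal H(\psi)-\mathcal H(\mathcal K_a\psi).$$

**Lemma 5.2.** *Let $0\le\lambda<1$ and $R>0$. There are profiles $\psi_0=\chi_0\Phi^\lambda,\psi_1,\dots,\psi_{L+1}$, with $L\ge1$, each obtained from the previous one by a step, such that:*

(i) *all the costs are strictly smaller than $I(\lambda)$, except the first forward cost;*

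(ii) *for $t=L$ and $t=L+1$, $\psi_t$ vanishes below $R$ and $\int_R^\infty(\psi_t-1)^2\le1$.*

*Proof.* We first keep the wall at $0$. Write $c_t^\pm$ for the costs of the step from $\psi_t$, and $\mathcal H_t=\mathcal H(\psi_t)$. Then $c_0^+=I(\lambda)$. With $h_t=\psi_t/\Phi$,

$$\mathcal H_t+c_t^+=\int_0^\infty\Phi\,(h_t\log h_t-h_t+1)+\int_0^\infty(1-\Phi).$$

The function $h_{t+1}$ is obtained by averaging $h_t$ with a Markov kernel that preserves $\Phi(s)\,ds$, and $h_0$ is not constant. By Jensen's inequality, for $t\ge1$,

$$\mathcal H_t+c_t^+<\mathcal H_0+c_0^+ .$$

On the other hand, $\psi_0$ is the unique minimizer of $\mathcal H+\lambda c^+$, as one sees by minimizing the integrand. So

$$\mathcal H_t+\lambda c_t^+>\mathcal H_0+\lambda c_0^+ .$$

Subtracting gives $c_t^+<c_0^+$, and then $\mathcal H_t>\mathcal H_0$. It follows that $c_t^-=\mathcal H_t+c_t^+-\mathcal H_{t+1}<c_0^+$ for every $t\ge0$. Thus (i) holds as long as the wall stays at $0$.

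The profile $\pi_a=\chi_a\Phi_a$ is fixed by $\mathcal K_a$. On $L_2([a,\infty),ds/\Phi_a)$, the operator $\mathcal K_a$ is a nonnegative self-adjoint contraction. A fixed vector would have zero Dirichlet form, hence be a multiple of $\pi_a$, which is not in this space. By the spectral theorem, for every profile $\psi$ and every $a\le R$,

$$\|\mathcal K_a^t\psi-\pi_a\|_2\to0,\qquad\sup_t\|\mathcal K_a^t\psi-\pi_a\|_2\le C_R\|\psi-\pi_a\|_2 .\tag{5.1}$$

Both costs are continuous functions of $(\psi,a)$ for the $L_2$ distance. For $\mathcal H$ this follows from $0\le\psi\log\psi-\psi+1\le(\psi-1)^2$. At $(\pi_a,a)$ both costs equal $I(1)<I(\lambda)$. By compactness there is $\epsilon>0$ such that both are below $I(\lambda)$ whenever $a\le R$ and $\|\psi-\pi_a\|_2\le\epsilon$.

Subdivide $[0,R]$ so that consecutive $\pi_a$ are at distance at most $\epsilon/(2C_R)$. At each wall, iterate until the profile is within $\epsilon/(2C_R)$ of $\pi_a$, and then pass to the next wall. By (5.1), property (i) is preserved. Since $\int_R^\infty(\pi_R-1)^2<1$, enough iterations at the wall $R$ give (ii). □

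Assume now that $\beta<\beta_*$, and let $\lambda$ be the maximizer in (1.3). The function being maximized has derivative $\beta I(\lambda)-1$. Hence

$$\lambda<1,\qquad\beta I(\lambda)\le1,\qquad\lambda\beta I(\lambda)=\lambda.\tag{5.2}$$

Let $\mathsf Q=\mathsf Q_{\chi_0\Phi^{\lambda-1},\chi_0}$, the law attached to the first step of Lemma 5.2.

**Lemma 5.3.** *Let $\beta<\beta_*$ and $R>0$. There are constants $L,c>0$ and an extension of $(G,x,x')\sim\mathsf Q$ by a point $y$ and an event $E$ of probability at least $1-N^{-c}$, such that:*

(i) *on $E$, the points $x$ and $y$ are joined in $\Delta$ by a path of length at most $L+1$, and all the slacks of $x$ and $x'$ are at least $N^{-1/5}$;*

(ii) *the law of $(G,y)$ restricted to $E$ is at most $N^{\beta+1}\mathsf P^R$.*

*Proof.* Put $x_0=x$ and $x_1=x'$. Given $(G,x_t)$, draw $x_{t+1}$ from its conditional law under the measure $\mathsf Q_{h,k}$ attached to the step from $\psi_t$. Define it arbitrarily when this conditional law does not exist.

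By (5.2) and Lemma 5.2, Lemma 5.1 applies to the first step backwards, and to every other step in both directions. By induction, for $t\ge1$ the law of $(G,x_t)$ is within $O(N^{-c})$ of $\mathsf P_{\psi_t}$, and the $x_t$ form a path in $\Delta$ with probability $1-O(N^{-c})$. Let $y$ be the even point among $x_L$ and $x_{L+1}$.

For $t=L,L+1$, (2.1) shows that $d\mathsf P_{\psi_t}/d\mathsf P_{\chi_R}$ has second moment $N^{\beta\int_R^\infty(\psi_t-1)^2+o(1)}\le N^{\beta+o(1)}$. So this density exceeds $N^{\beta+1}$ with $\mathsf P_{\psi_t}$-probability at most $N^{-1/2}$. Also, $x$ or $x'$ has a slack below $N^{-1/5}$ with probability at most $N^{-1/6}$. We discard these events and the total variation errors. □

The exponent in (ii) does not depend on $R$. This allows us to choose $A$ in Proposition 4.2 before $R$.

## 6. Generalized Poincaré inequalities

Let $\Delta_*=\{x:s(x)\ge N^{-1/5}\mathbf 1\}$, and let $\Delta_*^\circ$ be the set of its points that have a neighbour in $\Delta_*$.

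**Proposition 6.1.** *Under $\mathsf P'$, the following holds w.h.p.*

(i) *If $\beta<\beta_*$, then (1.1) and (1.3) hold, and $\eta^\circ(\Delta_*^\circ)\ge1-N^{-c}$. Given $\varepsilon>0$, one can take $C=1+\varepsilon$ in (1.1) if $\beta$ is small enough.*

(ii) *If $\beta>\beta_*$, then (1.3) holds, and all but a fraction $o(1)$ of $\Delta^\circ$ lies in two-point components of $\Delta$ that are contained in $\Delta_*$.*

*Proof.* Let $\deg x$ be the number of neighbours of $x$ in $\Delta$, and let $D(x)=N\prod_j\Phi(s_j(x))$. By (2.2), $\bar D=\mathsf E[\deg x\mid s]$ equals $(1+o(1))D$ outside a negligible event. Given $s$, two entries of a row are negatively correlated, so Slepian's inequality gives

$$\mathsf E[\deg x\,(\deg x-1)\mid s]\le\bar D^2.\tag{6.1}$$

Under $\mathsf P_{\chi_0\Phi^{\lambda'}}$, the variable $\log D$ has variance $O(\log N)$, and computing its mean gives

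$$D=N^{1-\beta I(\lambda')+o(1)}\quad\text{in probability.}\tag{6.2}$$

*Proof of (ii).* Under $\mathsf Q_{\chi_0,\chi_0}$, given $G$, the pair $(x,x')$ is a uniform oriented edge of $\Delta$. By (2.2), the law of $s(x)$ is within $o(1)$ of its law under $\mathsf P_{\chi_0\Phi}$. So $\bar D\to0$ in probability, by (6.2). By (6.1), the conditional probability that $\deg x\ge2$ is at most $\bar D$.

The same holds for $x'$, and both points lie in $\Delta_*$ with probability $1-o(1)$. By Lemma 2.1, w.h.p. almost all oriented edges form two-point components contained in $\Delta_*$. Each remaining point of $\Delta^\circ$ is the origin of one of the remaining oriented edges, which proves the claim on components. By Lemma 2.1, (2.1) and (2.2), the number of oriented edges is $N^{1-\beta\int(1-\Phi)+o(1)}\sharp\Delta$. This is (1.3), since the maximum there is attained at $\lambda=1$.

*Proof of (i).* Let $\lambda$ be as in (5.2). By (2.1), $\mathsf ED^\lambda=N^{-\sigma+o(1)}$ under $\mathsf P$. Since $\mathsf P[\deg x\ge1\mid s]\le\min(1,\bar D)\le\bar D^\lambda$, Markov's inequality gives the upper bound in (1.3).

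For the lower bound, take $\lambda'\in(\lambda,1)$, so that $\beta I(\lambda')<1$. By Lemma 5.1, the point $x$ is non-isolated with $\mathsf P_{\chi_0\Phi^{\lambda'}}$-probability $1-o(1)$. Thus w.h.p. at least half of the sum (2.5) for this profile comes from non-isolated points that satisfy (6.2). Each of them has weight $N^{-\lambda'\beta I(\lambda')+o(1)}$. Hence

$$\eta(\Delta^\circ)\ge N^{\lambda'\beta I(\lambda')-\beta\int(1-\Phi^{\lambda'})-o(1)}.$$

By (5.2), the exponent tends to $-\sigma$ as $\lambda'\downarrow\lambda$. This proves (1.3).

Choose $R$ from Proposition 4.2 with $A=\beta+3$ and $\varepsilon=1$. Then take $L$ and $c\le1$ from Lemma 5.3, and put $\epsilon=c/8$.

Call $x$ *exceptional* if $D(x)\ge N^\epsilon$ and $\deg x<D(x)/2$. By (6.1) and Chebyshev's inequality, this has $\mathsf P$-probability at most $CN^{-\epsilon}\mathsf ED^\lambda$, up to a negligible term. By (1.3), w.h.p. the exceptional points have $\eta^\circ$-measure at most $N^{-\epsilon/2}$.

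Write the joint law of Lemma 5.3 as $\mathsf P(dG)\,Q_G$, where $Q_G$ is a finite measure. From the definition of $\mathsf Q$, (2.1) and (2.2),

$$Q_G(x)=\frac{N^{\sigma+o(1)}}{\sharp\Delta}\,D(x)^{\lambda-1}\deg x .$$

If $x\in\Delta^\circ$ is not exceptional, then $D(x)^{\lambda-1}\deg x\ge N^{-\epsilon}$. By (1.3), w.h.p. all such points satisfy

$$\eta^\circ(x)\le N^{2\epsilon}Q_G(x).\tag{6.3}$$

By Markov's inequality, w.h.p. $Q_G(E^c)\le N^{-c/2}$. Since $x\in\Delta_*^\circ$ on $E$, (6.3) gives the bound on $\eta^\circ(\Delta_*^\circ)$. By Lemma 5.3 (ii) and Lemma 2.1, w.h.p. $Q_G(E,\,y=\cdot)\le2N^{\beta+1}\eta_R$. With $m=\eta_R(f)$, we obtain

$$\eta^\circ\big((f-m)^2\big)\le N^{-\epsilon/2}+N^{2\epsilon}\Big(N^{-c/2}+2Q_G\big[(f(x)-f(y))^2;E\big]+4N^{\beta+1}\operatorname{Var}_{\eta_R}(f)\Big).$$

On $E$, each pair $(x,y)$ has mass at most $N^C/\sharp\Delta$ and is joined by a path of length at most $L+1$. Each edge lies on at most $N^{L+2}$ such paths. The middle term is therefore at most $N^C\mathcal E(f)$. Proposition 4.2 bounds the last term. Since $\mathcal E(f)\le\eta^\circ(-\mathcal Lf\cdot f)$, we get (1.1).

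Finally, let $\beta$ be small. Proposition 4.2 then applies with $R=0$. Lemma 4.1 holds for both parities, since changing the sign of a column exchanges them. Used with $S=\emptyset$, it shows that w.h.p. all but a fraction $1/N$ of the points of $\Delta$ have at least $N^{1-\varepsilon}$ neighbours. For such an odd point $x$, with $m=\eta_0(f)$,

$$(f(x)-m)^2\le2N^{\varepsilon-1}\sum_{y\in\Delta,\,y\sim x}\big[(f(x)-f(y))^2+(f(y)-m)^2\big].$$

Summing over $x$ gives (1.1) with $C=1+5\varepsilon$, and $\varepsilon$ is arbitrarily small. □

The next lemma passes from (1.1) to mixing from individual points. Its first step is the standard way of extracting an expander.

**Lemma 6.2.** *Let $\epsilon\le1/100$ and $\Lambda\ge1$. Suppose that $\operatorname{Var}_{\eta^\circ}(f)\le\Lambda\,\eta^\circ(-\mathcal Lf\cdot f)+\epsilon$ for all indicator functions $f$. Then the left side of (1.2) is at most $16\epsilon+C/N$ for $t\ge N^4\Lambda^4$, where $C$ is absolute.*

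*Proof.* Write $q(U,V)$ for the equilibrium flow from $U$ to $V$. Call $U\subset\Delta^\circ$ *thin* if $\eta^\circ(U)\le3/4$ and $q(U,U^c)\le\eta^\circ(U)/(8\Lambda)$. By hypothesis, a thin set has measure at most $8\epsilon$.

Let $U$ be a largest thin set, possibly empty, and let $\mathcal C=\Delta^\circ\setminus U$. If $V\subset\mathcal C$ is nonempty and contains at most half of $\mathcal C$, then $U\cup V$ has measure at most $3/4$ and is not thin. Therefore $q(V,\mathcal C\setminus V)\ge\eta^\circ(V)/(8\Lambda)$. By Cheeger's inequality, the chain restricted to $\mathcal C$ has spectral gap at least $1/(128\Lambda^2)$.

The chain watched only while it is in $\mathcal C$ has larger jump rates than the restricted chain, and the same reversible law $\eta_{\mathcal C}=\eta^\circ(\cdot\mid\mathcal C)$. Let $\tau$ be the time at which it has spent $256N\Lambda^2$ units of time in $\mathcal C$. From any $x\in\mathcal C$, the law of $X(\tau)$ is within $e^{-N}$ of $\eta_{\mathcal C}$. By the ergodic theorem, $\mathsf E_{\eta_{\mathcal C}}\tau\le512N\Lambda^2$.

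Flips are attempted at the times of a Poisson process of rate $1$. Comparing two Poisson laws gives $\|P_t(y,\cdot)-P_{t-u}(y,\cdot)\|_{TV}\le u/\sqrt t$ for $0\le u\le t$. By the strong Markov property at $\tau$, for $x\in\mathcal C$,

$$\|P_t(x,\cdot)-\eta^\circ\|_{TV}\le\mathsf P_x[\tau>t]+\frac{\mathsf E_x\tau}{\sqrt t}+e^{-N}+8\epsilon .$$

It remains to average over $x$. □

*End of the proof of Theorems 1.1 and 1.2.* We return to $G\sim\mathsf P_0$ and $\Delta=\{Gx\le\kappa\sqrt N\,\mathbf 1\}$. Define $G'$ by (2.3), and

$$\Delta_\pm=\{x:G'x\le b_\pm\mathbf 1\},\qquad b_\pm=(\kappa-\varrho'\mu)\sqrt N\pm N^{-1/5}.$$

Since $\varrho'\sqrt N=O(\log N)$, Proposition 6.1 applies to both sets. Moreover $\Delta_-=(\Delta_+)_*$. A planted point has a slack below $N^{-1/5}$ with probability $o(1)$, so $\sharp\Delta_-/\sharp\Delta_+\to1$ in probability.

Let $m_x$ be the average of the entries of $Gx/\sqrt N$, so that $G'x=Gx+\varrho'm_x\sqrt N\,\mathbf 1$. Call $x$ *regular* if $|m_x+\mu|\le\log^2N/\sqrt M$. Since $\varrho'\sqrt{N/M}\log^2N\le N^{-1/5}$, every regular point satisfies

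$$x\in\Delta_-\ \Longrightarrow\ x\in\Delta\ \Longrightarrow\ x\in\Delta_+ .$$

We check that w.h.p. the number of irregular points in $\Delta\cup\Delta_+$ is a negligible multiple of $\sharp\Delta_+$.

The entries of $G'x/\sqrt N$ have average $(1+\varrho')m_x$. Under the planted law for $\Delta_+$, they are independent and sub-Gaussian, with mean $-\mu+O(\log N/\sqrt N)$. So the planted point is irregular with probability at most $e^{-c\log^4N}$. With Lemma 2.1, this handles $\Delta_+$.

By the same tail bound, the $\mathsf P_0$-expected number of irregular points of $\Delta$ is at most $2^N\Phi(\kappa)^Me^{-c\log^4N}$. The planted law is $\mathsf P_0$ biased by the number of solutions, so w.h.p.

$$\sharp\Delta_+\ge N^{-1}2^N\Phi(b_+/\sqrt N)^M\ge2^N\Phi(\kappa)^Me^{-C\log^2N}.$$

This handles $\Delta$.

Remove the irregular points of $\Delta\cup\Delta_+$ and their neighbours. By (1.3) for $\Delta_+$, their number is a negligible multiple of $\sharp\Delta_+^\circ$. On the remaining points we have $\Delta_-^\circ\subset\Delta^\circ\subset\Delta_+^\circ$. Proposition 6.1 then shows that these three sets agree up to a fraction $o(1)$, and up to a fraction $N^{-c}$ if $\beta<\beta_*$. This gives (1.3) for $\Delta$.

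If $\beta>\beta_*$, every remaining two-point component of $\Delta_+$ that is contained in $\Delta_-$ is a component of $\Delta$. This proves Theorem 1.1 (ii).

If $\beta<\beta_*$, extend $f:\Delta\to[0,1]$ by $0$, and apply (1.1) on $\Delta_-$. The edges of $\Delta_-$ that are not edges of $\Delta$ contribute a negligible amount to the Dirichlet form. Replacing $\Delta_-^\circ$ by $\Delta^\circ$ changes the variance by $O(N^{-c})$. So (1.1) holds on $\Delta$, with its constant multiplied by at most $2$ and a smaller $c$. This proves (1.1) and Theorem 1.2. Lemma 6.2 then gives (1.2), after increasing $C$. □
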